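# A short proof of the inference theorem for varieties of the form V∗LI

Claude

*Autonomous unpublished manuscript*

## Abstract

García and Ruiz proposed to learn the languages of $\mathbf V*\mathbf{LI}_k$ from positive data by recoding each example as its sequence of segments of length $k$, learning in $\mathbf V$, and taking a cascade product. We give a short proof, starting from the definition of the wreath product, that with suitable final states this yields the smallest language of the variety containing the sample. Here $\mathbf V$ is any nontrivial variety of finite monoids, ordered or not, in which each recoded example lies in a smallest language. The original choice of final states is valid when $\mathbf V$ is given by a congruence and the base automaton keeps the classes of the sample apart. It can fail for the minimal automaton. The same computation gives their description of the $k$-reversible languages, with several initial states allowed.

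*Keywords:* Grammatical inference; Varieties of languages; Wreath product

## 1. Introduction

In inference from positive data, a learner has to find a language from its words alone. This is impossible for the whole class of regular languages [9], but possible for many subclasses [2], among them the $k$-reversible languages [3] and the $k$-testable languages in the strict sense [8]. Common frameworks for such subclasses appear in [6,10].

García and Ruiz [7] gave an algebraic framework. Locally testable languages, dot-depth one languages and several related families correspond to varieties $\mathbf V*\mathbf{LI}$. The main result of [7], in its Section 3, turns a method that finds smallest $\mathbf V$-languages into one that finds smallest $\mathbf V*\mathbf{LI}_k$-languages. The argument quotes the Ginsburg–Rose theorem and two results of Straubing [15], one on congruences and one on division. For reversible languages it also quotes the ordered wreath product principle [13]. Minimality is argued for one congruence class, and a rule for final states is then stated for general samples. We know of no other proof of this result.

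The aim of this paper is to prove it without any of those results. Two reductions make the proof short.

- We treat together only words with the same prefix and suffix of length $k-1$. On such a set the $\mathbf{LI}_k$-coordinate of a wreath product is constant, and the other coordinate is a morphic image of the recoded word.
- We treat the sample one word at a time, so that minimality and the choice of final states are immediate.

What remains is one product formula, read in both directions. No free object or division has to be constructed, and the ordered case needs no separate argument.

The ingredients are classical. The formula is the one behind Straubing's wreath product principle (see [16, Section 4.3]), which Pin and Weil [13] extended to ordered semigroups. Proposition 2 below is a form of the known description of $\mathbf V*\mathbf{LI}_k$ [13,15]; see also [1, Section 10.6], and [14] for a language-theoretic counterpart. Recovering a prefix with a nontrivial monoid is the idea behind Straubing's equality $\mathbf V*\mathbf D=\mathbf V*\mathbf{LI}$ [15]. Our contribution is the direct route from the definitions to the inference theorem.

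Two statements of [7] need a precise reading. The rule for final states is false for arbitrary base automata (Example 5), so we prove it under a condition that can always be met when $\mathbf V$ is given by a congruence, and we give a rule that needs no such condition. Also, the description of the $k$-reversible languages requires several initial states (Remark 8).

## 2. Definitions and notation

### 2.1. Languages and automata

Fix a finite nonempty alphabet $A$ and an integer $k\ge1$. For $x\in A^*$, let $i(x)$ and $f(x)$ be the prefix and the suffix of $x$ of length $k-1$. Both are $x$ itself if $x$ is shorter than that. We write
$$x\mathrel{\mu_k}y\quad\text{if}\quad i(x)=i(y)\ \text{ and }\ f(x)=f(y).$$
This is a congruence of finite index. Its classes in $A^+$ are called *blocks*, and $C_x$ is the block of $x$.

Automata are finite and have a partial transition function, written $q\cdot a$. They have one initial state $q_0$ unless we say otherwise.

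### 2.2. Semigroups and varieties

Throughout, $\mathbf V$ is a variety of finite monoids [5] or of finite ordered monoids [12]. In the first case, read $\le$ as equality. The variety is *nontrivial* if it contains a monoid with at least two elements.

A morphism $\varphi$ *recognizes* $L$ if $y\in L$ and $\varphi(x)\le\varphi(y)$ imply $x\in L$. For a variety $\mathbf U$, a *$\mathbf U$-language* is one recognized by a morphism into a member of $\mathbf U$. Direct products show that $\mathbf U$-languages are closed under finite unions. As usual, the languages of a variety of semigroups are subsets of $A^+$, and we compare automata with them on nonempty words only.

For a semigroup $N$, let $N^1$ be $N$ if $N$ is a monoid, and $N$ with an identity adjoined otherwise. The variety $\mathbf{LI}_k$ consists of the finite semigroups $N$ such that every morphism from a free semigroup to $N$ is constant on blocks. It contains the quotients of finitely generated free semigroups by $\mu_k$. The indexing is that of [7].

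If $N\in\mathbf{LI}_k$, we extend a morphism $\nu:A^+\to N$ by $\nu(\varepsilon)=1\in N^1$. The extension is constant on the $\mu_k$-classes of $A^*$: for $k\geq 2$ the empty word is alone in its class, and for $k=1$ the monoid $N^1$ is trivial.

The *wreath product* $M\circ N$ is the set $M^{N^1}\times N$ with multiplication
$$(g,n)(g',n')=\bigl(r\mapsto g(r)\,g'(rn),\ nn'\bigr).$$
We put $(g,n)\le(g',n')$ if $n=n'$ and $g\le g'$ pointwise. The variety $\mathbf V*\mathbf{LI}_k$ is generated by the products $M\circ N$ with $M\in\mathbf V$ and $N\in\mathbf{LI}_k$.

Each of its languages is recognized by a finite direct product of these generators. Indeed, every member of the variety is the image of a subsemigroup of such a product under an order-preserving morphism, and a recognizing morphism lifts by choosing a preimage for the image of each letter.

### 2.3. Inference and learning in the limit

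A *sample* is a finite nonempty set $S\subseteq A^+$. (Whether $\varepsilon$ has been seen can be recorded separately.) A learner *identifies* $L$ *in the limit* if, on every enumeration of $L$, its outputs are eventually equal to one fixed automaton for $L$ [9].

## 3. The general method

**Definition 1.** Let $P=A^{\le k-1}$ and $B=\{[v,a]:v\in P,\ a\in A\}$. For $x=a_1\cdots a_n$, put $x_j=a_1\cdots a_j$ and
$$\tau(x)=[f(x_0),a_1]\,[f(x_1),a_2]\cdots[f(x_{n-1}),a_n]\in B^*.$$
For an automaton $\mathcal A$ over $B$ with state set $Q$, the *cascade product* $\mathcal A*\tau$ has state set $Q\times P$, initial state $(q_0,\varepsilon)$, and transitions
$$(q,v)\cdot a=(q\cdot[v,a],\,f(va)).$$

This is the transducer $\tau_k$ of [7], where $[v,a]$ is written $\#^{k-|va|}va$. Inverse images under $\tau$ are taken in $A^+$. By induction on $|x|$,
$$(q_0,\varepsilon)\cdot x=(q_0\cdot\tau(x),\,f(x)).\tag{1}$$

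**Proposition 2.** *The $\mathbf V*\mathbf{LI}_k$-languages are the finite unions of sets $C\cap\tau^{-1}(K)$, where $C$ is a block and $K\subseteq B^*$ is a $\mathbf V$-language.*

**Proof.** Let $M\in\mathbf V$ and $N\in\mathbf{LI}_k$. A morphism $\varphi:A^+\to M\circ N$ is determined by the values $\varphi(a)=(g_a,\nu(a))$. Multiplying out gives, for $x=a_1\cdots a_n$,
$$\varphi(x)=\Bigl(r\mapsto\prod_{j=1}^n g_{a_j}\bigl(r\,\nu(x_{j-1})\bigr),\ \ \nu(x)\Bigr).\tag{2}$$

*From $\varphi$ to a morphism on $B^*$.* Fix a block $C$, and let $u$ be the common value of $i$ on $C$. For $v\in P$, put $\bar v=v$ if $|v|<k-1$, and $\bar v=uv$ otherwise. Every prefix $y$ of a word of $C$ is $\mu_k$-equivalent to $\overline{f(y)}$, since either $y=f(y)$ is shorter than $k-1$, or $y$ begins with $u$ and ends with $f(y)$. Define a morphism $h:B^*\to M^{N^1}$ by
$$h([v,a])=\bigl(r\mapsto g_a(r\,\nu(\bar v))\bigr).$$
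Then (2) says that $\varphi(x)=(h(\tau(x)),\nu(x))$ for $x\in C$. As $\nu$ is constant on $C$,
$$h(\tau(x))\le h(\tau(y))\ \Longrightarrow\ \varphi(x)\le\varphi(y)\qquad(x,y\in C).\tag{3}$$
If $\varphi$ maps into a finite direct product of wreath products, we do this in each component, and (3) again holds with $h$ mapping into a member of $\mathbf V$.

Now let such a $\varphi$ recognize $L$. The set
$$K=\{w\in B^*: h(w)\le h(\tau(y))\text{ for some }y\in L\cap C\}$$
is recognized by $h$, and (3) gives $L\cap C=C\cap\tau^{-1}(K)$. Taking the union over all blocks gives the required form.

*From a morphism on $B^*$ to $\varphi$.* Let $h:B^*\to M\in\mathbf V$ recognize $K$. Choose $N\in\mathbf{LI}_k$ and $\nu$ so that the fibres of $\nu$ on $A^*$ are exactly the $\mu_k$-classes. The quotient by $\mu_k$ of the free semigroup on $A$ and one extra letter will do; for $k\ge2$ the extra letter ensures that $N$ has no identity. Define $\varphi(a)=(g_a,\nu(a))$, where
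$$g_a(\nu(y))=h([f(y),a])\qquad(y\in A^*)$$
and $g_a=1$ elsewhere. By (2), the first coordinate of $\varphi(x)$ takes the value $h(\tau(x))$ at $r=1$. The second coordinate determines $C_x$. Hence $\varphi$ recognizes $C\cap\tau^{-1}(K)$ for every block $C$. Closure under finite unions completes the proof. $\square$

The hypothesis of the next theorem is what a learner for the base case provides.

**Theorem 3.** *Let $S$ be a sample, and suppose that for each $s\in S$ there is a smallest $\mathbf V$-language $K_s$ containing $\tau(s)$.*

*(a) The smallest $\mathbf V*\mathbf{LI}_k$-language containing $S$ is*
$$L_S=\bigcup_{s\in S}\bigl(C_s\cap\tau^{-1}(K_s)\bigr).$$

*(b) Suppose that $\mathbf V$ is nontrivial. Let $\mathcal A$ be an automaton over $B$ that, for each $s\in S$, accepts $K_s$ with some set $F_s$ of final states. Then $\mathcal A*\tau$, with final states $\bigcup_{s\in S}F_s\times\{f(s)\}$, accepts $L_S$.*

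**Proof.** (a) The language $L_S$ contains $S$, and it is a $\mathbf V*\mathbf{LI}_k$-language by Proposition 2. Let $L$ be another one containing $S$, and let $s\in S$. By Proposition 2, $s$ lies in some set $C\cap\tau^{-1}(K)\subseteq L$. Then $C=C_s$ and $K\supseteq K_s$. Thus $L_S\subseteq L$.

(b) By (1), a word $x$ is accepted if and only if $\tau(x)\in K_s$ and $f(x)=f(s)$ for some $s\in S$. It remains to see that these conditions imply $i(x)=i(s)$. This is clear if $k=1$, and also if $|s|<k-1$, since then $x=s$.

Otherwise each of $\tau(x)$ and $\tau(s)$ has exactly one letter $[v,a]$ with $|va|=k-1$, and this letter spells $i(x)$ or $i(s)$, respectively. Choose $M\in\mathbf V$ and $m,m'\in M$ with $m'\not\le m$. Let $h:B^*\to M$ send the letter spelling $i(s)$ to $m$, the other letters with $|va|=k-1$ to $m'$, and all remaining letters to $1$. The $\mathbf V$-language $\{w:h(w)\le m\}$ contains $\tau(s)$, hence $K_s$, hence $\tau(x)$. So $h(\tau(x))\ne m'$, which means that $i(x)=i(s)$. $\square$

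An automaton as in (b) always exists: take the direct product of complete automata for the languages $K_s$.

We now specialize to the setting of [7]. There the $\mathbf V$-languages over $B$ are the unions of classes of a congruence $\sim$ of finite index. We say that $\mathcal A$ *separates* $S$ if, for each $s\in S$, the words leading to the state $q_0\cdot\tau(s)$ are exactly those $\sim$-equivalent to $\tau(s)$. The automaton $B^*/{\sim}$, whose states are the classes, separates every sample.

**Corollary 4.** *Let $\mathbf V$ be nontrivial and given by $\sim$, and let $\mathcal A$ separate $S$. Then $\mathcal A*\tau$, with the states reached by $S$ as final states, accepts the smallest $\mathbf V*\mathbf{LI}_k$-language containing $S$. With $\mathcal A=B^*/{\sim}$, this method identifies every nonempty $\mathbf V*\mathbf{LI}_k$-language in the limit.*

**Proof.** Here $K_s$ is the class of $\tau(s)$, so we may take $F_s=\{q_0\cdot\tau(s)\}$ in Theorem 3. By (1), the final states are then those reached by $S$.

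Along an enumeration of a target $L$, the set of final states grows inside a fixed finite set, so it stabilizes. The limit automaton accepts every word of $L$, and by minimality it accepts no other nonempty word. $\square$

**Example 5.** It is not enough that $\mathcal A$ accepts the smallest $\mathbf V$-language containing $\tau(S)$. Let $k=2$ and $S=\{aba,ababb\}$. Let $\mathbf V=\mathbf J_1$, for which $\sim$ means having the same set of letters. The letter sets of the two recoded words are
$$X=\{[\varepsilon,a],[a,b],[b,a]\}\quad\text{and}\quad Y=X\cup\{[b,b]\}.$$
The base language consists of the words with letter set $X$ or $Y$. All of these have residual $Y^*$, so the minimal automaton has a single final state. In the cascade product, $abab$ therefore reaches the same state as $ababb$. But $abab\notin L_S$, since it differs from $aba$ in its suffix and from $ababb$ in the letter set of its recoding.

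## 4. Examples

### 4.1. Smallest languages in families defined by a congruence

Each of the following invariants of a word over $B$ defines a standard congruence of finite index, corresponding to a nontrivial variety of monoids.

| Invariant | Resulting family over $A$ |
|---|---|
| Set of letters | $k$-testable |
| Letters in order of first occurrence | Right $k$-testable |
| Successive distinct sets of subwords of length at most $m\geq1$ of the prefixes [4] | Right-$\mathbf B_1$, with parameters $k$ and $m$ |
| Number of occurrences of each letter modulo $p\ge2$ | $k$-testable modulo $p$ |

The automaton whose states are the values of the invariant separates every sample. It still separates $S$ after we delete the states from which no $q_0\cdot\tau(s)$ is reachable. So Corollary 4 applies. The base automata in Sections 4.1, 4.3 and 4.4 of [7] likewise use such invariants as states.

Definition 3 of [7] also puts each word of length exactly $k-1$ in a class of its own. To follow that convention, copy the sample words shorter than $k$ to the output, and use the method only on words of length at least $k$.

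### 4.2. Smallest $k$-reversible language containing a sample

In this subsection $k\ge1$ and we use the transducer $\tau=\tau_{k+1}$. Thus $i(x)$ and $f(x)$ have length at most $k$, and blocks are classes of $\mu_{k+1}$.

#### 4.2.1. $k$-Reversible automata and languages

An automaton is *reversible* if each letter acts injectively where it is defined. A word $v\in A^k$ is a *leader* of a state $q$ if $q=q'\cdot v$ for some state $q'$. An automaton is *$k$-reversible* if each letter acts injectively on every set of states with a common leader.

Let $Rev_0$ and $Rev_k$ be the families accepted by these two kinds of automata when several initial states are allowed. Equivalently, they consist of the finite unions of languages accepted with one initial state. The symbol $\mathbf{Rev}_0$ denotes the variety of ordered monoids whose languages are those of $Rev_0$ [11,12].

Given a $k$-reversible automaton $\mathcal D$ over $A$ with one initial state, let $\mathcal D'$ be the following automaton over $B$. Its states are the pairs $(q_0\cdot x,f(x))$ for which $q_0\cdot x$ is defined, and its initial state is $(q_0,\varepsilon)$. A pair is final if its first component is final. The only transitions are
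$$(q,v)\cdot[v,a]=(q\cdot a,f(va)).$$
This is the accessible part of the construction in [7, Proposition 13].

**Proposition 6.**

*(a) If $\mathcal A$ is reversible, then $\mathcal A*\tau$ is $k$-reversible, and its states with leader $v$ have second component $v$.*

*(b) The automaton $\mathcal D'$ is reversible, and it accepts $\tau(x)$ if and only if $\mathcal D$ accepts $x$.*

**Proof.** (a) Reading $v\in A^k$ sets the second component to $v$. On states with that second component, $a$ acts through the injective letter $[v,a]$.

(b) The word $\tau(x)$ leads to $(q_0\cdot x,f(x))$, which gives the second assertion. The letter $[v,a]$ acts only on states $(q,v)$. If $|v|<k$, there is at most one such state. If $|v|=k$, their first components have the common leader $v$, so $a$ is injective on them. $\square$

We now obtain Proposition 15 of [7].

**Proposition 7.** *For $k\ge1$, a language $L\subseteq A^+$ belongs to $Rev_k$ if and only if it is a $\mathbf{Rev}_0*\mathbf{LI}_{k+1}$-language.*

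**Proof.** Both families are closed under finite unions, so it suffices to consider automata with one initial state. If a $k$-reversible $\mathcal D$ accepts $L$, then $L=\tau^{-1}(L(\mathcal D'))$ by Proposition 6(b), and Proposition 2 applies.

Conversely, by Proposition 2 it suffices to treat $C\cap\tau^{-1}(L(\mathcal A))$, where $\mathcal A$ is reversible with final set $F$. Let $u$ and $v$ be the values of $i$ and $f$ on $C$. In $\mathcal A*\tau$, take $F\times\{v\}$ as the final set. Delete the transition on $a$ from $(q,w)$ whenever $|w|<k$ and $wa$ is not a prefix of $u$. By (1), the result accepts $C\cap\tau^{-1}(L(\mathcal A))$. It is $k$-reversible by Proposition 6(a), since deleting transitions preserves this property. $\square$

**Remark 8.** Several initial states are necessary. The language $a^*c\cup\{a,b\}^*d$ belongs to $Rev_0$, and hence to every $Rev_k$. Suppose that a $k$-reversible automaton with one initial state accepts it, and put $y=ba^k$. The states $q_0\cdot a^ky^j$ all exist and have the leader $a^k$. Applying the definition letter by letter shows that $y$ is injective on them. So $q_0\cdot a^k=q_0\cdot a^ky^j$ for some $j>0$, and $a^ky^jc$ is accepted, a contradiction.

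#### 4.2.2. Inference in the sense of Angluin

Angluin's families [3] are not varieties, so they need a separate argument. The family $R_0$ is defined by reversible automata with one initial state and at most one final state. The family $R_k$ is defined by $k$-reversible automata with one initial state in which no two distinct final states have a common leader.

**Proposition 9.** *Let $\mathcal A$ be a reversible automaton with one initial and one final state that accepts the smallest language of $R_0$ containing $\tau(S)$. Then $\mathcal A*\tau$, with the states reached by $S$ as final states, accepts the smallest language of $R_k$ containing $S$.*

**Proof.** The output language contains $S$ and is contained in $\tau^{-1}(L(\mathcal A))$. The final states share their first component, so their second components are distinct. By Proposition 6(a), the output belongs to $R_k$.

Let $L\in R_k$ contain $S$, and let $\mathcal D$ be an automaton for $L$ as in the definition of $R_k$. The final states of $\mathcal D'$ have distinct second components. For components of length $k$ this is the condition on leaders, and a shorter component occurs in at most one state.

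Merge these final states into one. A letter $[v,a]$ leaves only states with second component $v$ and enters only states with second component $f(va)$, so it remains a partial injection. In $\tau(x)$, the first letter can leave only $(q_0,\varepsilon)$, and each later letter leaves the second component entered by the previous one. Hence merging creates no new path labelled $\tau(x)$ from the initial state.

The merged automaton therefore accepts a language $K\in R_0$ with $\tau^{-1}(K)=L\cap A^+$. Since $\tau(S)\subseteq K$, we have $L(\mathcal A)\subseteq K$, and the output is contained in $L$. $\square$

### 4.3. Smallest $k$-testable language in the strict sense containing a sample

We return to $\tau=\tau_k$. A language is $k$-testable in the strict sense if its words of length at least $k-1$ are specified by sets of permitted prefixes and suffixes of length $k-1$ and permitted segments of length $k$.

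Let $\mathcal A$ have one state, with a loop for each letter occurring in $\tau(S)$. Take the states reached by $S$ as the final states of $\mathcal A*\tau$. By (1), a word $x$ is accepted if and only if $f(x)\in f(S)$ and every letter of $\tau(x)$ occurs in $\tau(S)$.

For $|x|<k-1$, this says that $x\in S$. For the other words, it says that the prefix, the suffix and the segments of $x$ all occur in the same roles in words of $S$. Every language of the family containing $S$ must permit these, so the output is the smallest one.

## 5. Conclusions

The inference theorem follows from formula (2), once the words are sorted into blocks and the sample is treated word by word. The description of the smallest language holds for any variety of finite monoids, ordered or not, in which each recoded example lies in a smallest language. Nontriviality of $\mathbf V$ is used only to recover the prefix in the cascade product. Separation of the sample is used only to take the states reached by the sample as final states.
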